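# The limit laws of the sample Gini index and their domains of attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonparametric estimator of the Gini index for i.i.d. nonnegative data, with no assumption on moments, tails or continuity. We prove that it has a nondegenerate limit in distribution, under some centering and scaling, if and only if the data are in the domain of attraction of a stable law, of any index $\alpha\in(0,2]$. Earlier work gave sufficient conditions under a finite mean, and an exact criterion at the root-$n$ rate.

We also determine all the limits. Apart from one family of two-point distributions, the limit is stable for $1\le\alpha\le2$, the reciprocal of a positive stable variable for $1/2\le\alpha<1$, and a functional of the Poisson–Dirichlet distribution for $0<\alpha<1/2$.

## 1. Introduction

The Gini index is the usual summary of the concentration of income and wealth, and it is routinely computed from data whose upper tail is close to a power law. The variance of such data is often infinite, and the mean may be infinite too. One then needs to know which limit theorem, if any, describes the sampling error.

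This paper answers that question for every nonnegative distribution. We say that a sequence of statistics $Q_n$ *has a limit law* if $(Q_n-b_n)/a_n$ converges in distribution to a nondegenerate variable for some constants $a_n>0$ and $b_n$. We show that the sample Gini index $G_n$ has a limit law exactly when the sample sum has one.

Asymptotic normality under a finite variance goes back to Hoeffding [10]. Fontanari, Taleb and Cirillo [7, Theorem 3] obtained a right-skewed $\alpha$-stable limit for continuous distributions, bounded away from zero, with a regularly varying tail of index $\alpha\in(1,2)$. Theirs is the theorem we improve.

The closest later work is that of Beare and Kaji [1, Section 6], who assume a finite mean. They give the exact criterion for root-$n$ tightness and observe that the Gaussian limit can be degenerate. They also show that an assumed slower-rate limit for the sample mean yields one for $G_n$. For power laws with $\alpha<1$, Inoua [12] argues informally that $G_n\to1$, but gives no rate or limit law.

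We go beyond these results in two ways. First, we find the limits when the mean is infinite, where a new transition appears at $\alpha=1/2$. Second, and this is the main result, we prove the converse for arbitrary normalizations, without assuming anything about the data or the limit. Table 1 summarizes the outcome.

| Data | Limit of $G_n$, up to location and scale |
|---|---|
| Attracted to the normal law, not exceptional | Gaussian |
| Exceptional two-point distribution | $-\chi^2_1$ |
| Tail index $1\le\alpha<2$ | Right-skewed $\alpha$-stable |
| Tail index $1/2\le\alpha<1$ | $-1/\Lambda_\alpha$ |
| Tail index $0<\alpha<1/2$ | $-\Omega_\alpha$ |
| Any other distribution | No limit law |

*Table 1. The limit laws of $G_n$. The variables $\Lambda_\alpha$, $\Omega_\alpha$ and the exceptional distributions are defined in Section 2.*

Converses of this kind are known for other self-normalized statistics. See Giné, Götze and Mason [9] and Chistyakov and Götze [4] for Student's statistic, and Breiman [3] and Mason and Zinn [17] for randomly weighted means. A recent preprint on the latter problem is [14], from which we use nothing. The difficulty with the Gini index is that its numerator is not a sum of independent terms. For small $\alpha$ it cannot be replaced by one, and we have no explicit formula for its Laplace transform.

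Section 2 states the results, Section 3 specializes them to Paretian data, and Section 4 concludes. The longer proofs are in the Technical Appendix.

## 2. Asymptotics of the estimator without moment assumptions

Let $X,X_1,X_2,\dots$ be i.i.d., nonnegative and not a.s. constant, with survival function $\bar F$. Put
$$S_n=\sum_{i\le n}X_i,\qquad T_n=\sum_{i<j\le n}\min(X_i,X_j),\qquad W_n=\frac{T_n}{S_n}.$$
Since $|x-y|=x+y-2\min(x,y)$, the nonparametric estimator is
$$G_n=\frac{\sum_{i<j\le n}|X_i-X_j|}{(n-1)S_n}=1-\frac{2W_n}{n-1}.\tag{1}$$
When $S_n=0$ we set $W_n=0$ and $G_n=1$. Define
$$\ell(x)=\int_0^x\bar F,\qquad m(x)=\int_0^x\bar F^2,\qquad m=m(\infty).$$
If $\mu=EX$ is finite, the population Gini index is $g=1-m/\mu$.

Lemma 1, proved in the Appendix, deals with data for which no single observation holds a substantial share of the total. It works in both directions and allows an infinite mean.

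**Lemma 1.** *Let $EX^2=\infty$ and let $\ell$ be slowly varying at infinity. Then $m<\infty$, and $G_n$ has a limit law if and only if $S_n$ has one. If $(S_n-n\mu_n)/d_n\overset d\to\xi$, with $d_n>0$ and $\xi$ nondegenerate, then*
$$\frac{n\mu_n^2}{m\,d_n}\Big(G_n-1+\frac m{\mu_n}\Big)\overset d\to\xi.\tag{2}$$

### 2.1. A reminder on stable domains of attraction

The following facts can be found in [6, Chapters XIII and XVII] and [2]. Every limit law of $S_n$ is $\alpha$-stable for some $\alpha\in(0,2]$, and we then write $X\in DA(\alpha)$. For $\alpha<2$ this holds exactly when $\bar F$ is regularly varying with index $-\alpha$. For $\alpha=2$ it holds exactly when $E[X^2;X\le x]$ is slowly varying. If $X\in DA(\alpha)$ with $\alpha\ge1$, then $\ell$ is slowly varying. If $\alpha>1$, the mean is finite and $S_n$ can be centered at $n\mu$.

Let $\Phi(\lambda)=E(1-e^{-\lambda X})$, and for large $t$ define $c_t$ by
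$$t\,\Phi(1/c_t)=1.$$
By Karamata's Tauberian theorem, $\Phi$ is regularly varying at zero with index $\alpha\in(0,1)$ exactly when $X\in DA(\alpha)$, and then $\Phi(\lambda)\sim\Gamma(1-\alpha)\bar F(1/\lambda)$. It is regularly varying with index $1$ exactly when $\ell$ is slowly varying.

For $\alpha<1$, let $\Lambda_\alpha$ be the positive stable variable with $Ee^{-\lambda\Lambda_\alpha}=e^{-\lambda^\alpha}$. Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process, and for $\alpha<1/2$ put
$$\Omega_\alpha=\frac{\sum_{j\ge1}(j-1)\Gamma_j^{-1/\alpha}}{\sum_{j\ge1}\Gamma_j^{-1/\alpha}}.$$
Thus $1+\Omega_\alpha$ is the mean rank under Poisson–Dirichlet$(\alpha,0)$ weights [18].

### 2.2. The limit laws

Call $X$ *exceptional* if, for some $y>0$ and $0<p<1/2$,
$$P\big(X=y(1-p)^2\big)=p,\qquad P(X=yp^2)=1-p.$$

**Theorem 2.** *If $X\in DA(\alpha)$ for some $\alpha\in(0,2]$, then $G_n$ has a limit law, as follows.*

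*(i) If $EX^2<\infty$ and $X$ is not exceptional, then $\sqrt n(G_n-g)\overset d\to N(0,E\psi(X)^2/\mu^2)$, where $\psi(x)=(1-g)x-2\ell(x)+m$. The variance is positive.*

*(ii) If $X$ is exceptional, then $n(G_n-g)\overset d\to g(1-\chi_1^2)$.*

*(iii) If $EX^2=\infty$ and $1\le\alpha\le2$, then (2) holds, with $\xi$ the stable limit of the sums. For $\alpha>1$ and $\mu_n=\mu$ it reads*
$$\frac n{d_n}(G_n-g)\overset d\to\frac{1-g}{\mu}\,\xi.\tag{3}$$

*(iv) If $1/2\le\alpha<1$, then $\dfrac{c_n}{n\,m(c_n)}(1-G_n)\overset d\to\dfrac1{\Lambda_\alpha}$.*

*(v) If $0<\alpha<1/2$, then $n(1-G_n)\overset d\to2\Omega_\alpha$.*

We claim no novelty for the finite-mean cases, which are included to make the list complete. The scale stated in [7] lacks the factor $1-g$ in (3). That factor already follows from the Lorenz process limit in [1].

### 2.3. The converse

**Theorem 3.** *Let $X\ge0$ be nonconstant. Then $G_n$ has a limit law if and only if $X\in DA(\alpha)$ for some $\alpha\in(0,2]$. Up to location and scale, the laws in Theorem 2 are therefore the only possible limits.*

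The hard case is the one in which $W_n$ stays bounded in probability. Subsequential limits of the sample are then Poisson processes for which the law of $W$ changes only by a scale factor when the intensity is multiplied by a constant. An exact formula for the lower tail of $W$ turns this invariance into a convolution equation. Fourier analysis shows that its solutions are almost periodic perturbations of a power law, and a series expansion rules out the perturbation.

**Corollary 1.** *$G_n$ has a Gaussian limit law if and only if $X\in DA(2)$ and $X$ is not exceptional. For $\alpha<2$, it has an $\alpha$-stable limit law if and only if $\alpha\ge1$ and $X\in DA(\alpha)$.*

*Proof.* By Theorems 2 and 3 and convergence of types, it suffices to check that $\chi^2_1$, $1/\Lambda_\alpha$ and $\Omega_\alpha$ are not stable. Each gives the interval $(0,z)$ a mass of order $z^\beta$ with $\beta<1$; for $\Omega_\alpha$ this follows from Lemma 5 below. Stable laws have bounded densities. ∎

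## 3. An illustration with Paretian data

Let $\bar F(x)=x^{-\alpha}$ for $x\ge1$. Write $\xi_\alpha$ for the stable limit of $(S_n-n\mu)/n^{1/\alpha}$ when $1<\alpha<2$, and $\xi_1$ for that of $S_n/n-\log n$ when $\alpha=1$.

**Corollary 2.** *For Paretian data,*
$$\begin{aligned}
n^{1-1/\alpha}\Big(G_n-\frac1{2\alpha-1}\Big)&\overset d\to\frac{2(\alpha-1)^2}{\alpha(2\alpha-1)}\,\xi_\alpha, && 1<\alpha<2,\\
(\log n)^2\Big(G_n-1+\frac2{\log n}\Big)&\overset d\to2\xi_1, &&\alpha=1,\\
n^{1/\alpha-1}(1-G_n)&\overset d\to\frac{2\alpha}{(2\alpha-1)\Gamma(1-\alpha)^{1/\alpha}\Lambda_\alpha}, &&\tfrac12<\alpha<1,\\
\frac n{\log n}(1-G_n)&\overset d\to\frac4\pi\chi_1^2, &&\alpha=\tfrac12.
\end{aligned}$$

*Proof.* Apply Theorem 2. Here $\mu=\alpha/(\alpha-1)$ for $\alpha>1$, $m=2\alpha/(2\alpha-1)$ for $\alpha>1/2$, and $c_n\sim(\Gamma(1-\alpha)n)^{1/\alpha}$ for $\alpha<1$. At $\alpha=1/2$ we have $m(c_n)\sim2\log n$ and $1/\Lambda_{1/2}\overset d=2\chi^2_1$. ∎

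Small changes in the tail can destroy these limits. Take $\bar F(x)=x^{-\alpha}(1+\varepsilon\sin\log x)$ for $x\ge1$, with $0<\alpha<2$ and $0<\varepsilon<\alpha/(1+\alpha)$. This distribution is in no stable domain of attraction. By Theorem 3, no centering and scaling gives $G_n$ a nondegenerate limit, however small $\varepsilon$ is.

## 4. Conclusions

The sample Gini index has a limit law for exactly the same nonnegative distributions as the sample mean. Apart from the exceptional two-point family, the two limits have the same shape when $\alpha\ge1$. Below that value they differ, and for $\alpha<1/2$ the numerator of the index contributes to the limit as well as the denominator. Any use of a limiting distribution for $G_n$, whether for confidence intervals or for bias correction, therefore implies that the data lie in a stable domain of attraction.

## Technical Appendix

We write $f\asymp h$ if $f/h$ is bounded away from $0$ and $\infty$. A family of positive variables is *log-tight* if their logarithms are tight.

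### Proof of Lemma 1

Since $\Phi$ is regularly varying with index 1, Laplace transforms give $A_n:=S_n/c_n\to1$ in probability. Also $c_n/n=c_n\Phi(1/c_n)$ is nondecreasing. From $\bar F(x)\le\ell(x)/x$ we get $\int\bar F^{3/2}<\infty$ and $m<\infty$.

Let $U_n=T_n/\binom n2$. Then $U_n=\int_0^\infty U_n(x)\,dx$, where $U_n(x)$ is the fraction of pairs with both members above $x$. This fraction has mean $\bar F^2$ and variance at most $4\bar F^3/n+4\bar F^2/n^2$. Treating $n\bar F\le1$ and $n\bar F>1$ separately,
$$E|U_n(x)-\bar F^2|\le\min\big(2\bar F^2,\ 2\bar F^{3/2}/\sqrt n+2\bar F/n\big)\le4\bar F^{3/2}/\sqrt n.$$
Hence $U_n=m+O_P(n^{-1/2})$, and
$$B_n:=\frac{mn}{c_n(1-G_n)}=\frac{mA_n}{U_n}=A_n+O_P(n^{-1/2}).\tag{4}$$

We claim that, for every $K>0$,
$$\sup_bP\big(|A_n-b|\le K/\sqrt n\big)\to0.\tag{5}$$
Put $h=Kc_n/\sqrt n$ and $V(h)=E\min(X,h)^2$. Both tend to infinity. Since $\ell(h)\le x+(V(h)\bar F(x))^{1/2}$ for every $x$, we have $\ell(h)=o(V(h)^{1/2})$.

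Suppose $nV(h)/h^2$ is bounded along a subsequence. Then $n\bar F(h)$ is bounded, so $S_n=\sum_i\min(X_i,h)$ with probability bounded away from zero. The truncated sum has mean $n\ell(h)=o(\sqrt n\,h)=o(c_n)$, which contradicts $A_n\to1$. So $nV(h)/h^2\to\infty$.

If $x$ is a median of $X$, then $E\min(|X_1-X_2|,h)^2\ge(V(h)-4x^2)/8$. Now (5) follows from Esseen's inequality [5], which states that for an absolute constant $C$,
$$\sup_bP(|S_n-b|\le h)\le Ch\,\big(nE\min(|X_1-X_2|,h)^2\big)^{-1/2}.$$

By (4), property (5) also holds for $B_n$. Suppose that one of $(A_n-\beta_n)/\varepsilon_n$ and $(B_n-\beta_n)/\varepsilon_n$ tends to a nondegenerate $\xi$. Then $\varepsilon_n\to0$, $\beta_n\to1$ and, by (5), $\sqrt n\,\varepsilon_n\to\infty$. So the other also tends to $\xi$.

Since $B_n\to1$, the convergence of $(B_n-\beta_n)/\varepsilon_n$ to $\xi$ is equivalent to that of $(1/\beta_n-1/B_n)/\varepsilon_n$. As $1/B_n$ is a decreasing affine function of $G_n$, the equivalence in the lemma follows. Taking $\beta_n=n\mu_n/c_n$ and $\varepsilon_n=d_n/c_n$ gives (2). ∎

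### Poisson samples and their limits

For $n\le n'$, exchangeability gives
$$E\Big[1-\frac{S_n}{S_{n'}};S_{n'}>0\Big]\le1-\frac n{n'},\qquad E\Big[1-\frac{T_n}{T_{n'}};T_{n'}>0\Big]\le1-\frac{n(n-1)}{n'(n'-1)}.$$
Since $P(T_n>0)\to1$, it follows that
$$W_{n'}/W_n\overset P\to1\quad\text{when }n\to\infty\text{ and }n'/n\to1.\tag{6}$$
Let $S(t),T(t),W(t)$ be the statistics of a sample whose size is an independent Poisson variable of mean $t$. Conditioning on the size gives $W(t)/W_{\lfloor t\rfloor}\to1$ in probability.

We use a quantile representation in the manner of [15]. Let $N$ be the counting process of the $\Gamma_j$, and let $q(u)=\inf\{x\ge0:\bar F(x)\le u\}$. The positive observations in the Poisson sample can be realized, in decreasing order, as the positive terms of $Y_j=q(\Gamma_j/t)$. Then
$$S(t)=\int_0^\infty N(t\bar F(x))\,dx,\qquad T(t)=\sum_j(j-1)Y_j=\int_0^\infty\binom{N(t\bar F(x))}2dx.$$

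Define
$$\bar\nu_t(x)=t\bar F(c_tx),\qquad\theta_t=\tfrac12\int_0^1\bar\nu_t^2,\qquad\phi_t(\lambda)=t\Phi(\lambda/c_t)=\lambda\int_0^\infty e^{-\lambda x}\bar\nu_t(x)\,dx.$$
The functions $\phi_t$ are positive, nondecreasing and concave, with $\phi_t(1)=1$. Any such function satisfies
$$\min(1,y)\le\phi(y\lambda)/\phi(\lambda)\le\max(1,y).\tag{7}$$
So the $\phi_t$ are relatively compact for locally uniform convergence on $(0,\infty)$.

Suppose $t_k\to\infty$ and $\phi_{t_k}\to\phi$. By the extended continuity theorem [6, XIII.1] and the monotonicity of $\bar\nu_t$, there are $\kappa\ge0$ and a nonincreasing right-continuous $\bar\nu$ such that
$$\bar\nu_{t_k}\to\bar\nu\ \text{a.e.},\qquad\int_0^x\bar\nu_{t_k}\to\kappa+\int_0^x\bar\nu,\qquad\phi(\lambda)=\kappa\lambda+\lambda\int_0^\infty e^{-\lambda x}\bar\nu(x)\,dx.\tag{8}$$
If $\phi(0+)=0$, then $\bar\nu(x)=\nu(x,\infty)$ for a Lévy measure $\nu$. In that case, for $s>0$ and $\tau\ge0$, put
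$$\sigma_s=\kappa s+\int_0^\infty N(s\bar\nu(x))\,dx,\qquad\eta_s=\tau s^2+\int_0^\infty\binom{N(s\bar\nu(x))}2dx,$$
$$\omega_s=\eta_s/\sigma_s,\qquad R_s=\eta_s+\sigma_s.$$
The two integrals are the sum, and the sum of pairwise minima, of a Poisson process with intensity $s\nu$. In particular $Ee^{-\lambda\sigma_s}=e^{-s\phi(\lambda)}$.

**Lemma 4.** *Let $\phi_{t_k}\to\phi$ with $\phi(0+)=0$ and $\phi(\infty)=\infty$, and let $\theta_{t_k}\to\theta\in[0,\infty]$. Fix $s>0$.*

*(a) If $\theta=\infty$, then $W(st_k)/\theta_{t_k}\overset d\to s^2/\sigma_s$.*

*(b) If $\theta<\infty$, then $\kappa=0$, $\nu$ has infinite mass, and $W(st_k)\overset d\to\omega_s$, with $\tau=\theta-\frac12\int_0^1\bar\nu^2\ge0$.*

*In both cases the limit lies in $(0,\infty)$ a.s.*

*Proof.* Write $c_k,\bar\nu_k,\theta_k$ for the values at $t_k$. Laplace transforms give $S(st_k)/c_k\overset d\to\sigma_s\in(0,\infty)$. The variable $\binom{N(u)}2$ has mean $u^2/2$ and variance $u^3+u^2/2$. Its mean absolute deviation is therefore at most $\min(u^2,\sqrt{u^3+u^2/2})\le2u^{3/2}$. By Hölder's inequality, for $\varepsilon\le1$,
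$$E\left|\int_0^\varepsilon\binom{N(s\bar\nu_k)}2dx-\frac{s^2}2\int_0^\varepsilon\bar\nu_k^2\right|\le2s^{3/2}\varepsilon^{1/4}(2\theta_k)^{3/4}.\tag{9}$$

(a) Take $\varepsilon=1$ in (9). The integral over $(1,\infty)$ is at most $N(s\bar\nu_k(1))\,S(st_k)/c_k$, which is tight. Hence $T(st_k)/(c_k\theta_k)\to s^2$ in probability.

(b) We have $\int_0^\varepsilon\bar\nu_k\le(2\varepsilon\theta_k)^{1/2}$, so $\kappa=0$. Then $\phi(\infty)=\infty$ forces $\nu$ to have infinite mass. Fatou's lemma gives $\tau\ge0$.

Split the integrals for $S(st_k)/c_k$ and $T(st_k)/c_k$ at $\varepsilon$ and $1/\varepsilon$, chosen as continuity points of $\bar\nu$. The parts over $[\varepsilon,1/\varepsilon]$ converge in $L^1$ by bounded convergence. The parts over $(1/\varepsilon,\infty)$ vanish with probability tending to $e^{-s\bar\nu(1/\varepsilon)}$.

Over $(0,\varepsilon)$, the first integral has mean $O(\varepsilon^{1/2})$. By (9), the second is within $O(\varepsilon^{1/4})$ in $L^1$ of its mean, and that mean tends to $s^2(\tau+\frac12\int_0^\varepsilon\bar\nu^2)$. Letting $\varepsilon\to0$ gives joint convergence to $(\sigma_s,\eta_s)$. Finally, $\eta_s$ is finite because $\int_0^1\bar\nu^2<\infty$, and positive because there are infinitely many points. ∎

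**Lemma 5.** *Let $\kappa=0$, let $\nu$ have infinite mass, and let $\int_0^1\bar\nu^2<\infty$. For $0<w\le1/2$,*
$$P(\omega_s<w)=s\,E\,\bar\nu(R_s/w-\sigma_s).\tag{10}$$

*Proof.* For a point $y$ of the Poisson process, let primes denote the statistics with that point removed. Call $y$ *dominant* if $y>R'/w-\sigma'$. Since $R'/w-\sigma'\ge\sigma'$, a dominant point is the unique largest point. For a largest point, $\omega_s=R'/(y+\sigma')$, so it is dominant exactly when $\omega_s<w$.

The number of dominant points is thus the indicator of $\{\omega_s<w\}$. Now apply the Mecke equation [13, Theorem 4.1], which for a Poisson process $\Pi$ of intensity $s\nu$ states that $E\sum_{y\in\Pi}f(y,\Pi-\delta_y)=s\int Ef(y,\Pi)\,\nu(dy)$. ∎

### Proof of Theorem 2

(i) Hoeffding's projection [10] gives $U_n=m+\frac2n\sum_i(\ell(X_i)-m)+o_P(n^{-1/2})$. Therefore
$$\frac{S_n}n(G_n-g)=(1-g)\frac{S_n}n-U_n=\frac1n\sum_i\psi(X_i)+o_P(n^{-1/2}),$$
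with $E\psi(X)=0$. This gives the Gaussian limit.

The function $\psi$ is convex, with right derivative $1-g-2\bar F$, and $\psi(0)=m>0$. Suppose $\psi(X)=0$ a.s. If the support contained points $x_1<x<x_2$, then $\psi$ would vanish on $[x_1,x_2]$. So $\bar F$ would be constant on $[x_1,x_2)$, which is impossible.

Hence $X$ takes two values $0<x_1<x_2$. Let $p=P(X=x_2)$. The condition $\psi(x_1)=\psi(x_2)$ reads $1-g=2p$, that is, $x_1(1-p)^2=x_2p^2$. So $X$ is exceptional.

(ii) Here $g=1-2p$. Let $\hat p$ be the sample frequency of the larger value. For $0<\hat p<1$, direct computation gives
$$G_n=\frac n{n-1}\,g\,\Big(1+\frac{(\hat p-p)^2}{\hat p(1-\hat p)}\Big)^{-1}.$$
The central limit theorem for $\hat p$ gives the claim.

(iii) This is Lemma 1.

(iv), (v) Now $\phi_t(\lambda)\to\lambda^\alpha$, so $\kappa=0$ and $\bar\nu(x)=x^{-\alpha}/\Gamma(1-\alpha)$. Also $\theta_n=n^2m(c_n)/(2c_n)$.

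If $\alpha\ge1/2$, Fatou's lemma gives $\theta_n\to\infty$. Lemma 4(a) and (1) then give (iv).

If $\alpha<1/2$, Karamata's theorem gives $\theta_n\to\frac12\int_0^1\bar\nu^2$, so $\tau=0$. The points of the limiting Poisson process are proportional to $\Gamma_j^{-1/\alpha}$, so $\omega_1=\Omega_\alpha$, and Lemma 4(b) gives (v). The limit is nondegenerate, because it is positive and, by (10), has $0$ in its support. ∎

### A rigidity lemma

**Lemma 6.** *In the setting of Lemma 5, suppose that $\int_0^\infty\bar\nu=\infty$ and $\phi(1)=1$. Define $c(s)$ by $s\phi(1/c(s))=1$. Assume that*

*(a) the family $\{\sigma_s/c(s):s>0\}$ is log-tight;*

*(b) $\omega_s\overset d=a(s)Z_0$ for all $s>0$, where $Z_0$ is a fixed variable and $\inf_sa(s)>0$.*

*Then $\phi(\lambda)=\lambda^\alpha$ for some $\alpha\in(0,1)$, and $P(Z_0<z)\asymp z^\alpha$ as $z\to0$.*

*Proof.* Constants $C$ do not depend on $s$ or $s'$. Put
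$$b(s)=a(s)c(s),\qquad A_s=\frac{R_s}{a(s)},\qquad B_s=\frac{\sigma_s}{A_s}\in(0,a(s)],\qquad D_s=\frac{A_s}{c(s)}=\frac{R_s}{b(s)}.$$

**Step 1: moment bounds.** Since
$$D_s=\frac{\sigma_s}{c(s)}\cdot\frac{1+\omega_s}{a(s)},$$
the family $\{D_s\}$ is log-tight. We have $R_s=\tau s^2+\int\binom{N(s\bar\nu)+1}2dx$, so $R_s\to0$ as $s\to0$. Hence
$$b(s)\to0\quad\text{as }s\to0.\tag{11}$$

Superposing two independent Poisson processes gives $R_s'+R_s''\le R_{2s}\le2(R_s'+R_s'')$, where $R_s',R_s''$ are independent copies of $R_s$. The upper bound and log-tightness give $b(2s)\le C_1b(s)$ for some $C_1>1$. The lower bound gives $P(R_{2s}\le x)\le P(R_s\le x)^2$.

Choose $\varepsilon>0$ with $P(D_s\le\varepsilon)\le1/2$ for all $s$. Then
$$P(D_s\le\varepsilon C_1^{-j})\le P(D_{2^{-j}s}\le\varepsilon)^{2^j}\le2^{-2^j}.$$
Consequently $\sup_sED_s^{-2}<\infty$.

**Step 2: the basic equation.** Let $J_s(x)=sE[\bar\nu(A_s(x-B_s));B_s<x]$. Taking $w=a(s)/x$ in (10) gives
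$$J_s(x)=P(Z_0<1/x)\qquad\text{for }x\ge2a(s).\tag{12}$$
By Tonelli's theorem,
$$L_s(\lambda):=\lambda\int_0^\infty e^{-\lambda x}J_s(x)\,dx=sE\big[e^{-\lambda B_s}\phi(\lambda/A_s)\big].$$
By (7) and Step 1,
$$C^{-1}e^{-\lambda a(s)}\le\frac{L_s(\lambda)}{s\phi(\lambda/c(s))}\le C.\tag{13}$$
For $s,s'>0$ put $x_0=2\max(a(s),a(s'))$. Then (12) gives
$$L_s(\lambda)-L_{s'}(\lambda)=\lambda\int_0^{x_0}e^{-\lambda x}(J_s-J_{s'})(x)\,dx.\tag{14}$$
The right side is an entire function of $\lambda$ that vanishes at zero.

**Step 3: $\phi$ is comparable to a power.** Since $\int\bar\nu=\infty$, we have $\phi(\lambda)/\lambda\to\infty$ as $\lambda\to0$. By (13) and (14), $L_s(\lambda)/L_1(\lambda)\to1$ as $\lambda\to0$.

Let $u(v)=\log\phi(e^v)$. The function $\phi$ is an increasing bijection of $(0,\infty)$, and $c(1)=1$. Taking $s=1/\phi(e^y)$ in (13) therefore gives
$$\limsup_{v\to-\infty}|u(v+y)-u(v)-u(y)|\le C\qquad\text{for every }y\in\mathbb R.$$
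Applying this to $y$, $y'$ and $y+y'$ yields $|u(y+y')-u(y)-u(y')|\le3C$.

As in Hyers [11], the sequence $2^{-j}u(2^jy)$ is then Cauchy, and its limit is an additive function within $3C$ of $u$. The limit is monotone, so it equals $\alpha y$ for some $\alpha$. Here $\alpha>0$ because $\phi$ is unbounded, and $\alpha<1$ because $\phi(\lambda)/\lambda\to\infty$ at zero. Thus
$$\phi(\lambda)=\lambda^\alpha f(\log\lambda),\qquad f\asymp1,$$
and $f$ is Lipschitz by (7). It follows that $c(s)^\alpha\asymp s$ and $L_s(\lambda)\le C\lambda^\alpha$.

**Step 4: $f$ is almost periodic.** Define the measure $K_s(dz)=sE[A_s^{-\alpha};\log A_s\in dz]$, and let $K_s^\circ$ be its translate by $-\log c(s)$. By Steps 1 and 3, the masses of the $K_s^\circ$ are bounded away from $0$ and $\infty$, and
$$\int e^{\alpha|z|}K_s^\circ(dz)\le C\big(1+ED_s^{-2\alpha}\big)\le C.\tag{15}$$

From the definition of $L_s$ we have
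$$|\lambda^{-\alpha}L_s(\lambda)-f*K_s(\log\lambda)|\le C\lambda a(s),\qquad\int_0^{x_0}J_s\le e\,x_0L_s(1/x_0)\le Cx_0^{1-\alpha}.$$
The same bounds hold for $s'$. With (14) they give
$$|f*(K_s-K_{s'})(\log\lambda)|\le C(\lambda x_0)^{1-\alpha}\qquad\text{if }\lambda x_0\le1.\tag{16}$$

Fix $M>1$. Take $s'=Ms$ and $\lambda=c(s)e^v$, and let $s\to0$. Since $c$ is increasing, (11) gives
$$\lambda x_0\le2e^v\max(b(s),b(Ms))\to0.$$
Along a subsequence, $K_s^\circ\to K'$ and $K_{Ms}^\circ\to K''$ weakly, and $\log(c(Ms)/c(s))\to h\ge\alpha^{-1}\log M-C$. Then (16) gives, for all $v$,
$$f*\Delta(v)=0,\qquad\text{where }\Delta=K'-K''*\delta_h.$$
By (15), the barycenters of $K'$ and $K''$ are bounded independently of $M$. So $\Delta\ne0$ if $M$ is large. Again by (15), $\hat\Delta$ is analytic in a strip around the real axis. It therefore has finitely many zeros in each bounded real interval.

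What follows is an elementary case of Loomis's theorem [16]. Let $\chi$ be a Schwartz function with integral 1 and compactly supported Fourier transform, and put $f_\varepsilon=f*\varepsilon^{-1}\chi(\cdot/\varepsilon)$. Then $\hat\Delta\hat f_\varepsilon=0$ as a distribution, so $\hat f_\varepsilon$ has finite support. Being bounded, $f_\varepsilon$ is a trigonometric polynomial. Since $f_\varepsilon\to f$ uniformly, $f$ is almost periodic in the sense of Bohr.

We use three standard properties of such functions. An almost periodic function that tends to $0$ at $-\infty$ vanishes identically. Each has a mean value $\mathcal M$. For a finite signed measure $K$, the function $f*K$ is almost periodic and $\mathcal M(f*K)=\mathcal M(f)K(\mathbb R)$.

**Step 5: $f$ is constant.** Fix $s,s'$, and for $j\ge0$ put
$$K_{s,j}(dz)=sE[A_s^{-\alpha}B_s^j;\log A_s\in dz],\qquad P_j=\frac{(-1)^j}{j!}\,f*(K_{s,j}-K_{s',j}).$$
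Each $P_j$ is almost periodic, and $\|P_j\|_\infty\le Cx_0^j/j!$. Expanding the exponentials on both sides of (14) gives
$$\sum_{j\ge0}\lambda^{\alpha+j}P_j(\log\lambda)=\sum_{j\ge1}e_j\lambda^j,$$
where the right side is the power series of an entire function.

The exponents $\alpha<1<\alpha+1<2<\cdots$ are distinct. Suppose that all terms below a given exponent vanish identically. Divide by $\lambda$ raised to that exponent and let $\lambda\to0$. If the exponent is $j$, we get $e_j=0$. If it is $\alpha+j$, we get $P_j(v)\to0$ as $v\to-\infty$, so $P_j\equiv0$. By induction, every $P_j$ vanishes.

Take mean values. Since $\mathcal M(f)>0$,
$$sE[A_s^{-\alpha}B_s^j]=s'E[A_{s'}^{-\alpha}B_{s'}^j]\qquad\text{for all }j\ge0.$$
So the finite measures $sE[A_s^{-\alpha};B_s\in\cdot\,]$, each of bounded support, have the same moments and therefore coincide.

Integrate $x^{-\alpha}$ against them. Since $A_sB_s=\sigma_s$, we find that $sE\sigma_s^{-\alpha}$ does not depend on $s$. On the other hand,
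$$\Gamma(1+\alpha)\,E\sigma_s^{-\alpha}=\int_0^\infty e^{-s\phi(\lambda)}\,d(\lambda^\alpha)=\int_0^\infty e^{-sy}\,d\big(\phi^{-1}(y)^\alpha\big),$$
which is finite by Step 3. By uniqueness of Laplace transforms, $\phi^{-1}(y)^\alpha$ is proportional to $y$. This inversion in the sample size is the device used in [8, 17].

Hence $\phi(\lambda)=\lambda^\alpha$. Finally, (12) gives, as $x\to\infty$,
$$P(Z_0<1/x)=\frac{E[A_1^{-\alpha}(x-B_1)^{-\alpha}]}{\Gamma(1-\alpha)}\asymp x^{-\alpha}.\qquad∎$$

### Proof of Theorem 3

Sufficiency is Theorem 2. For necessity, by (1) we may assume that $(W_n-b_n)/a_n\overset d\to Z$, with $Z$ nondegenerate. Let $z_0\ge-\infty$ be the left endpoint of the support of $Z$.

**Step 1: normalization.** Put $r(t)=\max(a_{\lfloor t\rfloor},b_{\lfloor t\rfloor})$. Since $W_n\ge0$, the ratio $b_n/a_n$ is bounded below. So $W(t)/r(t)$ is tight as $t\to\infty$. Its set $\mathcal V$ of limit laws is compact, and each member is the law of a nonnegative variable
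$$\beta+\gamma Z,\qquad\gamma\ge0,\quad\max(\beta,\gamma)=1.$$
In particular $\delta_0\notin\mathcal V$. If a member has an atom at $0$, then $\gamma>0$, and that atom has mass
$$\pi_0:=P(Z=z_0)<1.$$

Suppose that $t'/t\to1$ and $r(t')/r(t)\to\infty$ along some sequence with $t\to\infty$. Then (6) would give $W(t')/r(t')\to0$, which is impossible. So there are $\delta>0$ and $C$ such that $C^{-1}\le r(t')/r(t)\le C$ for large $t$ and $t\le t'\le(1+\delta)t$. By iteration,
$$r(st)\asymp r(t)\quad\text{as }t\to\infty,\text{ for each fixed }s>0.\tag{17}$$

**Step 2: comparison with the two largest observations.** We claim that if $W(t_k)$ is tight, then
$$W(t_k)\big/(Y_2/Y_1)\quad\text{is log-tight}.\tag{18}$$
We may work on $\{Y_2>0\}$, whose probability tends to 1. Let $S',T',W'$ be computed without $Y_1$.

We have $S+2T=\sum_{i,j}\min(Y_i,Y_j)\ge S^2/Y_1$, so $S\le(1+2W)Y_1$. Likewise $S'\le(1+2W')Y_2$. Since $Y_2\le T=S'(1+W')$,
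$$\frac1{1+2W}\le\frac W{Y_2/Y_1}\le(1+W')(1+2W').$$
The law of $(\Gamma_2,\Gamma_3,\dots)$ has density $\Gamma_1$ with respect to that of $(\Gamma_1,\Gamma_2,\dots)$. So $W'$ is tight whenever $W$ is, which proves (18).

Next we show that
$$\liminf_{t\to\infty}r(t)>0.\tag{19}$$
Suppose $r(t_k)\to0$, and put $\rho_k(u,v)=q(v/t_k)/q(u/t_k)$ for $0<u<v$. By (18), $Y_2/Y_1=O_P(r(t_k))$. On the event $\{u<\Gamma_1<\Gamma_2<v\}$, which has positive probability, $Y_2/Y_1\ge\rho_k(u,v)$. Hence $\rho_k(u,v)=O(r(t_k))$ for all $u<v$.

For $u<w<v$ we then get $\rho_k(u,v)=\rho_k(u,w)\rho_k(w,v)=O(r(t_k)^2)$. So $Y_2/Y_1=o(r(t_k))$ a.s., and (18) gives $\delta_0\in\mathcal V$. This contradiction proves (19).

**Step 3: excluding gaps in the tail.** Let $\mathcal B$ be the compact set of limit points of $\phi_t$ as $t\to\infty$. Equivalently, it is the set of limit points of $\Phi(\varepsilon\,\cdot)/\Phi(\varepsilon)$ as $\varepsilon\to0$. It is therefore invariant under $\phi\mapsto\phi(y\,\cdot)/\phi(y)$ for every $y>0$. We claim that
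$$\phi(0+)=0\quad\text{and}\quad\phi(\infty)=\infty\qquad\text{for all }\phi\in\mathcal B.\tag{20}$$

If this fails, letting $y\to0$ or $y\to\infty$ shows that the constant function $1$ belongs to $\mathcal B$. So suppose $\phi_{t_k}\to1$. By (8), $\bar\nu_{t_k}(x)\to1$ and $\int_0^x\bar\nu_{t_k}\to x$ for all $x>0$. Passing to a subsequence, either $r(t_k)\to\infty$ or $r(t_k)$ is bounded.

*Suppose $r(t_k)\to\infty$.* Fix $s$. In the sample at time $st_k$, let $I$ count the observations above $c_{t_k}$, and let $S^0,W^0$ be computed from the others. Then $I$ is independent of $(S^0,W^0)$, and is Poisson with mean tending to $s$. Also
$$ES^0/c_{t_k}=s\int_0^1\big(\bar\nu_{t_k}(x)-\bar\nu_{t_k}(1)\big)dx\to0.$$
Since $W=W^0$ on $\{I=0\}$, the sequence $W^0/r(st_k)$ is tight.

The pairs containing an observation above $c_{t_k}$ contribute at most $IS$ to $T$. Thus, on $\{I\ge1\}$ and using (17),
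$$W\le I+W^0S^0/c_{t_k}=o_P(r(st_k)).$$
So some member of $\mathcal V$ has an atom at $0$ of mass at least $1-e^{-s}$. For large $s$ this contradicts $\pi_0<1$.

*Suppose $r(t_k)$ is bounded.* By (17) and (19), $r(st_k)\asymp1$ for each $s$. The functions $\rho_k$ of Step 2 are bounded and monotone in each variable. By Helly's selection principle we may assume that $\rho_k\to\rho$ a.e.

For $u<1<v$ we have $q(u/t_k)/c_{t_k}\to\infty$ and $q(v/t_k)/c_{t_k}\to0$. Thus $\rho(u,v)=0$ there.

At time $st_k$, the ratio $Y_2/Y_1$ tends a.s. to $\rho(\Gamma_1/s,\Gamma_2/s)$, which has an atom at $0$. By (18), every limit law of $W(st_k)/r(st_k)$ has an atom at $0$ of the same mass, and by Step 1 this mass is $\pi_0$. The pair $(\Gamma_1/s,\Gamma_2/s)$ has density $s^2e^{-sv}$ on $\{0<u<v\}$. So for all $s>0$,
$$\pi_0=s^2\int_0^\infty e^{-sv}\,\mathrm{Leb}\{u\in(0,v):\rho(u,v)=0\}\,dv.$$
By Laplace inversion, the Lebesgue measure in this integral equals $\pi_0v$ for a.e. $v$. But it is at least $1$ for a.e. $v>1$. Hence $\pi_0\ge1$, a contradiction. (Compare the study of quotients of order statistics in [19].) This proves (20).

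**Step 4: identifying the limit points.** Fix $\phi\in\mathcal B$, and choose $t_k$ with $\phi_{t_k}\to\phi$ and $\theta_{t_k}\to\theta$. By (20), Lemma 4 applies. For each $s$, its limit lies in $(0,\infty)$, while $W(st_k)/r(st_k)$ is tight and $\delta_0\notin\mathcal V$.

It follows that this limit has the law of $\varrho V$, where the law of $V$ is in $\mathcal V$ and $\varrho\in(0,\infty)$. In case (b) of the lemma, $\varrho$ is a limit point of $r(st_k)$.

If the limit also has $0$ in its support, it is nondegenerate. Then $z_0$ is finite, and the limit is distributed as a positive multiple of
$$Z_0:=Z-z_0.$$

We claim that one of the following holds:
$$\phi(\lambda)=\lambda,\qquad\text{or}\qquad\phi(\lambda)=\lambda^\alpha\ \text{ with }0<\alpha<1\text{ and }P(Z_0<z)\asymp z^\alpha\text{ as }z\to0.\tag{21}$$

*Case $\theta=\infty$.* If $\nu=0$, then $\phi(\lambda)=\lambda$. Otherwise $\sigma_s$ is unbounded, so $1/\sigma_s$ has $0$ in its support and is distributed as a multiple of $Z_0$. Hence each $\sigma_s$ is distributed as a multiple of $\sigma_1$.

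This means that $s\phi(\lambda)=\phi(y\lambda)$ with $y=\phi^{-1}(s)$. So $\phi$ is multiplicative, and $\phi(\lambda)=\lambda^\alpha$ with $0<\alpha<1$. The tail of $\Lambda_\alpha$ gives the estimate in (21).

*Case $\theta<\infty$.* If $\nu$ has unbounded support, then (10) shows that $0$ is in the support of $\omega_s$. In that event,
$$\omega_s\overset d=a(s)Z_0\quad\text{for all }s>0,\tag{22}$$
with some $a(s)>0$.

We first exclude the possibility that $\mu_\nu:=\int_0^\infty\bar\nu$ is finite. Suppose it is, and put
$$\vartheta=\tau+\tfrac12\int_0^\infty\bar\nu^2,\qquad h(y)=\int_0^y\bar\nu.$$
Let $H_s=\int\bar\nu(x)N(s\bar\nu(x))\,dx$, which is the sum of $h$ over the Poisson points. In the identity
$$\binom{N(u)}2=\frac{u^2}2+u\,(N(u)-u)+\frac{(N(u)-u)^2-N(u)}2,$$
the last term has mean absolute value at most $u$. Setting $u=s\bar\nu(x)$ and integrating gives, as $s\to\infty$,
$$\eta_s=\vartheta s^2+s(H_s-EH_s)+O_P(s).$$
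The pair $(\sigma_s,H_s)$ has the law at time $s$ of a bivariate subordinator with finite mean. So $\omega_s/s\to\vartheta/\mu_\nu>0$ in probability. This is incompatible with (22), so $\nu$ has bounded support.

The subordinator then has finite variance, because $h(y)^2\le y\int\bar\nu^2$. By the central limit theorem and the delta method, $\sqrt s(\omega_s/s-\vartheta/\mu_\nu)$ is asymptotically normal with variance
$$\mu_\nu^{-2}\int\big(h(y)-\vartheta y/\mu_\nu\big)^2\nu(dy).$$
This variance is positive: $\nu$ has infinite mass, so it charges every interval $(0,\varepsilon)$ and $h(y)/y\to\infty$ as $y\to0$. Each $\omega_s$ is distributed as an affine function of $Z$, so convergence of types forces $Z$ to be normal. This contradicts $\omega_s\ge0$.

Thus $\mu_\nu=\infty$, the support of $\nu$ is unbounded, and (22) holds. We check the remaining hypotheses of Lemma 6.

The Laplace exponents of the variables $\sigma_s/c(s)$ belong to the compact set $\mathcal B$. By (20), every member of $\mathcal B$ is the exponent of a law on $(0,\infty)$. This gives hypothesis (a).

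Next, $a(s)Z_0\overset d=\varrho V$ with $\varrho\ge\liminf r>0$. If $a(s)\to0$ along some sequence, we would get $\delta_0\in\mathcal V$. This gives hypothesis (b). Lemma 6 now yields (21).

**Step 5: conclusion.** In the second alternative of (21), $\alpha$ is determined by $Z$. So $\mathcal B$ has at most two elements, and they take different values at $\lambda=2$. Since $t\mapsto\phi_t(2)$ is continuous, its limit points form an interval. Hence $\mathcal B$ is a singleton, and $\Phi$ is regularly varying at zero with some index $\alpha\in(0,1]$.

If $\alpha<1$, then $X\in DA(\alpha)$. If $\alpha=1$, then $\ell$ is slowly varying. In that case either $EX^2<\infty$ and $X\in DA(2)$, or Lemma 1 shows that $S_n$ has a limit law. So $X$ is in a stable domain of attraction in every case. ∎

## References

[1] B. K. Beare, T. Kaji, The integrated quantile process under heavy tails, arXiv:2612.17959 (2026).

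[2] N. H. Bingham, C. M. Goldie, J. L. Teugels, *Regular Variation*, Cambridge University Press, 1987.

[3] L. Breiman, On some limit theorems similar to the arc-sin law, *Theory Probab. Appl.* 10 (1965).

[4] G. P. Chistyakov, F. Götze, Limit distributions of Studentized means, *Ann. Probab.* 32 (2004).

[5] C.-G. Esseen, On the concentration function of a sum of independent random variables, *Z. Wahrsch. Verw. Gebiete* 9 (1968).

[6] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.

[7] A. Fontanari, N. N. Taleb, P. Cirillo, Gini estimation under infinite variance, *Physica A* 502 (2018); arXiv:1707.01370.

[8] A. Fuchs, A. Joffe, J. Teugels, Expectation of the ratio of the sum of squares to the square of the sum: exact and asymptotic results, *Theory Probab. Appl.* 46 (2002).

[9] E. Giné, F. Götze, D. M. Mason, When is the Student $t$-statistic asymptotically standard normal?, *Ann. Probab.* 25 (1997).

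[10] W. Hoeffding, A class of statistics with asymptotically normal distribution, *Ann. Math. Statist.* 19 (1948).

[11] D. H. Hyers, On the stability of the linear functional equation, *Proc. Natl. Acad. Sci. USA* 27 (1941).

[12] S. Inoua, Beware the Gini index! A new inequality measure, arXiv:2110.01741 (2021).

[13] G. Last, M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[14] Lenzi, Breiman's conjecture and normalized jumps of subordinators, arXiv:2608.24616 (2026).

[15] R. LePage, M. Woodroofe, J. Zinn, Convergence to a stable distribution via order statistics, *Ann. Probab.* 9 (1981).

[16] L. H. Loomis, The spectral characterization of a class of almost periodic functions, *Ann. of Math.* 72 (1960).

[17] D. M. Mason, J. Zinn, When does a randomly weighted self-normalized sum converge in distribution?, *Electron. Commun. Probab.* 10 (2005).

[18] J. Pitman, M. Yor, The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator, *Ann. Probab.* 25 (1997).

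[19] B. Smid, A. J. Stam, Convergence in distribution of quotients of order statistics, *Stochastic Process. Appl.* 3 (1975).
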